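# Everywhere Empty Chaney Subdifferentials on Separable Banach Spaces Containing ℓ₁

Claude

*Autonomous unpublished manuscript*

Let $X$ be a separable real Banach space containing an isomorphic copy of $\ell_1$. We construct a bounded, Lipschitz, Gâteaux differentiable function on $X$ whose Chaney subdifferential is empty at every point and in every direction. This is deduced from a characterization. A separable Banach space contains $\ell_1$ if and only if it carries a real Lipschitz function $f$, with norm-to-weak\* continuous Gâteaux derivative, such that the space splits into two sets over each of which the derivatives $f'(x)$ form an $\ell_1$-family. The range of $f'$ is then closed and discrete, and the number two cannot be lowered.

## 1. INTRODUCTION

Throughout, $X$ is a nonzero real Banach space, and $\partial f(x)\subseteq X^*$ stands for Clarke's subdifferential of a locally Lipschitz function $f:X\to\mathbb R$. Given a unit vector $u$, the notation $x_k\to_u x$ means that $x_k\ne x$, $x_k\to x$ and $(x_k-x)/\|x_k-x\|\to u$. Chaney [1, 2] based a second-order theory on the sets

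$$\partial_u f(x)=\{x^*\in X^*:\ \|x_k^*-x^*\|\to0\text{ for some }x_k\to_u x\text{ and }x_k^*\in\partial f(x_k)\}.\tag{1}$$

His derivative $f''(x;x^*,u)$ is defined only for $x^*\in\partial_u f(x)$. The resulting optimality conditions were sharpened by Huang and Ng [9]. Chou, Li, Ng and Shi [3] extended them to lower semi-continuous functions on spaces with a Lipschitz smooth bump function, a setting which includes all separable spaces. Penot [16] later treated abstract subdifferentials.

In $\mathbb R^n$ the set (1) is nonempty by compactness. In infinite dimensions, [3] retains the norm limit and obtains it from a variational principle, in the critical directions at a stationary point. This suggests a question which, to our knowledge, has not been considered: *must a Lipschitz function have at least one point and one direction for which (1) is nonempty?*

In Asplund spaces a positive answer follows from known results. We show that the answer is negative in every separable space containing $\ell_1$, for instance in $\ell_1$, $L_1[0,1]$ and $C[0,1]$, even for bounded Gâteaux differentiable functions.

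## 2. CHANEY'S SUBDIFFERENTIAL AND THE RANGE OF THE DERIVATIVE

For a family $\beta$ of bounded sets covering $X$, let $\partial_\beta f(x)$ be the set of all $x^*\in X^*$ such that

$$\liminf_{t\downarrow0}\ \inf_{h\in S}\Big(\frac{f(x+th)-f(x)}t-x^*(h)\Big)\ge0\qquad\text{for all }S\in\beta.$$

As in [3], define $\partial_{\beta u}f(x)$ by (1) with $\partial_\beta$ in place of $\partial$. The family $F$ of all bounded sets gives the Fréchet subdifferential. For locally Lipschitz $f$ the family of finite sets gives Dini's subdifferential, and

$$\partial_{Fu}f(x)\subseteq\partial_{\beta u}f(x)\subseteq\partial_u f(x).\tag{2}$$

The positive answer mentioned above combines the argument of [3, Section 3] with theorems of Fabian [7] and Preiss [17]. We record it for comparison.

**Proposition 2.1.** *If $X$ is an Asplund space and $f:X\to\mathbb R$ is locally Lipschitz, there is a dense set of points $x$ such that $\partial_{Fu}f(x)\ne\emptyset$ for all unit vectors $u$.*

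Say that a map $\Phi$ between Banach spaces is *of class $\mathcal S$* if it is Lipschitz, everywhere Gâteaux differentiable, and $y\mapsto\Phi'(y)h$ is continuous for each $h$. In this case $\Phi'(y)h$ is jointly continuous in $(y,h)$. The class is closed under composition, and the chain rule holds. For a real function $f$ of class $\mathcal S$ the mean value theorem gives $\partial f(x)=\{f'(x)\}$. Our question thus leads to the study of norm convergent sequences of derivatives.

Malý [14] proved that the derivative of a Fréchet differentiable real function on a Banach space has connected range. The work closest to ours is that of Deville and Hájek [4] on Gâteaux derivatives. On every infinite-dimensional separable space they found a real function whose derivative has an isolated value. They also constructed a Lipschitz map $\ell_1\to\mathbb R^2$ whose derivatives at any two distinct points are at distance at least $1$. Deville, Ivanov and Lajara [5] extended the latter construction to many other pairs of spaces.

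However, it is also shown in [4] that no real Lipschitz function has this separation property. Indeed, for fixed $h\neq0$, Ekeland's principle applied to the bounded function $f(\cdot+h)-f$ yields

$$\inf_{x\in X}\|f'(x+h)-f'(x)\|=0.\tag{3}$$

We shall see that the obstruction concerns pairs of points only.

Call a bounded family $(x_i^*)_{i\in I}$ an *$\ell_1$-family with constant $c>0$* if

$$\Big\|\sum_i\alpha_ix_i^*\Big\|\ge c\sum_i|\alpha_i|$$

for all finitely supported scalar families $(\alpha_i)_{i\in I}$.

**Theorem 2.1** (Splitting Theorem). *For a separable Banach space $X$ the following are equivalent.*

(i) *$X$ contains an isomorphic copy of $\ell_1$.*

(ii) *There are a function $f:X\to\mathbb R$ of class $\mathcal S$ and a partition $X=X_1\cup X_2$ such that both $(f'(x))_{x\in X_1}$ and $(f'(x))_{x\in X_2}$ are $\ell_1$-families with constant $1$.*

By (3), two sets are necessary. The new implication is (i) $\Rightarrow$ (ii). The converse is a classical fact about duals of separable spaces [8, 15].

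**Corollary 2.1.** *Every separable Banach space $X$ containing $\ell_1$ carries a real function $f$ of class $\mathcal S$ such that, among any three distinct points, there are two points $x,y$ with $\|f'(x)-f'(y)\|\ge2$. In particular $f'$ is at most two-to-one, and $f'(X)$ is closed and discrete in norm.*

**Theorem 2.2** (Emptiness Theorem). *Every separable Banach space $X$ containing $\ell_1$ carries a bounded real function $g$ of class $\mathcal S$ such that*

$$\partial_ug(x)=\partial_{\beta u}g(x)=\emptyset$$

*for all $x\in X$, all unit vectors $u$ and all $\beta$. This remains true if norm convergence in (1) is replaced by weak convergence.*

Thus the second-order derivatives of Chaney and of [3] are nowhere defined for $g$. With weak\* convergence in (1), on the other hand, one would obtain the set $\{g'(x)\}$.

For lattices the question has a complete answer.

**Corollary 2.2.** *For a separable Banach lattice $X$ the following are equivalent.*

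(i) *$X^*$ is separable.*

(ii) *For every locally Lipschitz $f:X\to\mathbb R$ there is a dense set of points $x$ such that $\partial_uf(x)\ne\emptyset$ for all unit vectors $u$.*

(iii) *For every bounded $f:X\to\mathbb R$ of class $\mathcal S$ there are a point $x$ and a unit vector $u$ such that $\partial_uf(x)\ne\emptyset$.*

Outside lattices, the hypothesis of Theorem 2.2 cannot be weakened to nonseparability of $X^*$. This is shown by the James tree space $JT$ [10], which is separable, has nonseparable dual, and does not contain $\ell_1$.

**Proposition 2.2.** *Let $f:JT\to\mathbb R$ be of class $\mathcal S$, let $x\in JT$, and let $\|u\|=1$. Then $f'(x+tu)\in\partial_uf(x+tu)$ for all $t$ outside a meagre subset of $\mathbb R$.*

We do not know whether some separable space without a copy of $\ell_1$ carries a Lipschitz function for which (1) is always empty.

## 3. ITERATED MEANS ON THE CANTOR SET

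Let $K$ be a compact metric space. A *mean* on $C(K)$ is a function $M:C(K)\to\mathbb R$ of class $\mathcal S$ all of whose derivatives are probability measures. A mean is nondecreasing and $1$-Lipschitz, and $M(v+c)=M(v)+c$ for constants $c$. We first show that infinitely many means can be composed.

Put $\Omega=K^{\mathbb N}$. Regard $C(K^n)$ as the subspace of $C(\Omega)$ consisting of the functions of the first $n$ coordinates, with $C(K^0)=\mathbb R$. Fix $s\in\Omega$ and set

$$(P_nz)(\omega)=z(\omega_1,\dots,\omega_n,s_{n+1},s_{n+2},\dots).$$

Then $P_n$ is a norm-one projection onto $C(K^n)$, and $\|P_nz-z\|\to0$ for every $z\in C(\Omega)$.

Let $(\eta_j)_{j\ge1}$ be a summable positive sequence, and put $r_k=\sum_{j>k}\eta_j$. We write $D_1,D_2$ for partial derivatives. Suppose that $M_j:X\times C(K)\to\mathbb R$ are of class $\mathcal S$ and that, for all $x$ and $v$,

$$M_j(x,\cdot)\text{ is a mean},\qquad\|D_1M_j(x,v)\|\le\eta_j,\qquad|M_j(x,0)|\le\eta_j.\tag{4}$$

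Define $T_j^x:C(K^j)\to C(K^{j-1})$ and $G_n:X\times C(K^n)\to\mathbb R$ by

$$(T_j^xv)(\omega)=M_j(x,v(\omega,\cdot)),\qquad G_n(x,v)=T_1^x\cdots T_n^xv,$$

an empty composition being the identity.

**Proposition 3.1.** *The limit $G(x,z)=\lim_nG_n(x,P_nz)$ exists on $X\times C(\Omega)$ and has the following properties.*

(i) *$G$ is of class $\mathcal S$, each $G(x,\cdot)$ is a mean, and $\|D_1G\|\le r_0$.*

(ii) *Let $x\in X$, $k\ge1$, and let $S\subseteq K$ be a Borel set such that $D_2M_k(x,v)(S)\ge c$ for all $v\in C(K)$. Then $D_2G(x,z)(\{\omega:\omega_k\in S\})\ge c$ for all $z\in C(\Omega)$.*

*Proof.* For fixed $(h,w)\in X\times C(K^j)$, the number

$$M_j'(x,v(\omega,\cdot))\,(h,w(\omega,\cdot))$$

is jointly continuous in $(x,v,\omega)$. Since $K^{j-1}$ is compact, it defines a continuous map of $(x,v)$ into $C(K^{j-1})$. By the mean value theorem, this map is the derivative of $(x,v)\mapsto T_j^xv$ in the direction $(h,w)$. Moreover $T_j^x$ preserves order, and (4) gives

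$$\begin{gathered}\|T_j^xv-T_j^{y}v'\|\le\|v-v'\|+\eta_j\|x-y\|,\qquad\|T_j^x0\|\le\eta_j,\\ T_j^x(v+w)=T_j^xv+w\qquad(w\in C(K^{j-1})).\end{gathered}$$

Hence $G_n$ is of class $\mathcal S$, each $G_n(x,\cdot)$ is a mean, and $\|D_1G_n\|\le r_0$.

For $n\ge k$ put $V_{k,n}(x,z)=T_{k+1}^x\cdots T_n^xP_nz\in C(K^k)$. Then $\|V_{k,n}(x,0)\|\le r_k$ and

$$\begin{gathered}\|V_{k,n}(x,z)-V_{k,n}(y,z')\|\le\|z-z'\|+r_k\|x-y\|,\\ V_{k,n}(x,z+w)=V_{k,n}(x,z)+w\qquad(w\in C(K^k)).\end{gathered}\tag{5}$$

Consequently, for $n\ge m\ge k$,

$$\|V_{k,n}(x,z)-V_{k,m}(x,z)\|\le\|V_{m,n}(x,z)-P_mz\|\le\|z-P_mz\|+r_m.$$

So $V_k=\lim_nV_{k,n}$ exists and satisfies (5). In particular $G=V_0$ exists and is Lipschitz, and $G(x,z)=G_k(x,V_k(x,z))$ for every $k$.

Fix $(h,w)\in X\times C(\Omega)$ and put $\delta_k=\|w-P_kw\|+r_k\|h\|$. By (5),

$$\|V_k(x+th,z+tw)-V_k(x,z)-tP_kw\|\le|t|\delta_k.$$

It follows that, as $t\to0$, all cluster values of $(G(x+th,z+tw)-G(x,z))/t$ lie within $\delta_k$ of

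$$G_k'(x,V_k(x,z))\,(h,P_kw).\tag{6}$$

Since $\delta_k\to0$, the directional derivative of $G$ exists and is the limit of (6), uniformly in $(x,z)$. Each expression (6) is linear in $(h,w)$ and continuous in $(x,z)$. Together with the properties of $G_k$, this proves (i).

For (ii), take $h=0$ and $w(\omega)=\varphi(\omega_k)$ with $\varphi\in C(K)$, so that $\delta_k=0$. Put $v=V_k(x,z)$, and let $\nu$ be the probability measure $D_2G_{k-1}(x,T_k^xv)$. The chain rule applied to (6) gives

$$\int_\Omega\varphi(\omega_k)\,d[D_2G(x,z)](\omega)=\int_{K^{k-1}}D_2M_k(x,v(\omega,\cdot))(\varphi)\,d\nu(\omega).$$

This identity is preserved under bounded pointwise limits of sequences of functions $\varphi$. It therefore holds for all bounded Borel $\varphi$, and we take $\varphi=1_S$. ∎

From now on $\Delta=\{0,1\}^{\mathbb N}$. For $s\in\Delta$, let $[s]$ be the countable set of all sequences which differ from $s$ in finitely many places.

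**Proposition 3.2.** *Let $s\in\Delta$ and $\varepsilon>0$. There are means $A_0\le A_1\le\cdots$ on $C(\Delta)$, converging pointwise to a mean $A$, such that for every $z$,*

$$\max z\le A(z)\le\max z+\varepsilon,\qquad A_n'(z)([s])=1,\qquad A_n'(z)\to A'(z)\ \text{ weak}^*.$$

*Proof.* Apply Proposition 3.1 with $K=\{0,1\}$, $\eta_j=2^{-j}\varepsilon$, and the functions, independent of $x$,

$$M_j(v)=\eta_j\log\big(e^{v(0)/\eta_j}+e^{v(1)/\eta_j}\big).$$

Put $A_n=G_n\circ P_n$ and $A=G$. From $\max v\le M_j(v)\le\max v+\eta_j$ we obtain the bounds on $A$. We also obtain $T_{n+1}P_{n+1}z\ge P_nz$, whence $A_{n+1}\ge A_n$.

The function $A_n$ depends only on the values of $z$ at $2^n$ points of $[s]$, so $A_n'(z)([s])=1$. Finally, $A_n$ is convex, being a composition of convex order-preserving maps. Every weak\* cluster point of $(A_n'(z))$ is thus a subgradient of the convex function $A$ at $z$, and equals $A'(z)$. ∎

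The central step concerns the midrange $H(z)=\frac12(\max z+\min z)$.

**Theorem 3.1.** *Let $s\in\Delta$ and $\varepsilon>0$. There is a mean $M=M^{s,\varepsilon}$ on $C(\Delta)$ such that*

$$|M(z)-H(z)|\le\varepsilon\quad\text{and}\quad M'(z)([s])\ge\tfrac12\qquad\text{for all }z\in C(\Delta).$$

*Proof.* Take $A_n$ and $A$ from Proposition 3.2, and put $B_n(z)=-A_n(-z)$ and $B(z)=-A(-z)$. These are means. The sequence $B_n$ decreases to $B$, the measures $B_n'(z)$ are carried by $[s]$ and converge weak\* to $B'(z)$, and

$$|A+B-2H|\le\varepsilon.$$

Repeating terms in both sequences, we may assume that $B_k=B_{k-1}$ for odd $k$ and $A_k=A_{k-1}$ for even $k$. The increment

$$d_k=(A_k+B_k)-(A_{k-1}+B_{k-1})$$

is then nonnegative for odd $k$ and nonpositive for even $k$. By Dini's theorem,

$$\tau_k:=\sum_{j>k}|d_j|=(A-A_k)+(B_k-B)\to0\tag{7}$$

uniformly on compact subsets of $C(\Delta)$. Here and below the variable $z$ is suppressed.

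*Step 1: definition of $M$.* With $t^\pm=\max(\pm t,0)$, put

$$a(t)=1-t^+/\varepsilon,\qquad b(t)=1-t^-/\varepsilon.$$

Let $\theta(t)=t$ for $t\le0$ and $\theta(t)=\varepsilon(1-e^{-t/\varepsilon})$ for $t\ge0$, and let $\tilde\theta(t)=-\theta(-t)$. These are increasing, $1$-Lipschitz $C^1$ diffeomorphisms of $\mathbb R$ onto $(-\infty,\varepsilon)$ and $(-\varepsilon,\infty)$, respectively. They satisfy $\theta'=a\circ\theta$ and $\tilde\theta'=b\circ\tilde\theta$.

Define functions $\psi_k$ on $C(\Delta)$ by $\psi_0=0$ and

$$\psi_k=\begin{cases}\theta\big(\theta^{-1}(\psi_{k-1})+d_k\big),&k\text{ odd},\\[2pt] \tilde\theta\big(\tilde\theta^{-1}(\psi_{k-1})+d_k\big),&k\text{ even}.\end{cases}\tag{8}$$

Inductively, $\psi_{k-1}\le\psi_k<\varepsilon$ for odd $k$, and $-\varepsilon<\psi_k\le\psi_{k-1}$ for even $k$. Thus $|\psi_k|<\varepsilon$ and (8) makes sense.

Since $|\psi_k-\psi_{k-1}|\le|d_k|$, the $\psi_k$ converge uniformly on compact sets to a continuous function $\psi$ with $|\psi|\le\varepsilon$. We set

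$$M=\tfrac12(A+B-\psi).$$

Clearly $|M-H|\le\varepsilon$.

*Step 2: the derivative of $\psi_k$.* Write $a_k=a(\psi_k)$ and $b_k=b(\psi_k)$. Both lie in $(0,1]$. Starting from $p_0=A_0'$ and $q_0=B_0'$, define for odd $k$

$$\lambda_k=\frac{a_kb_{k-1}}{a_{k-1}b_k},\qquad p_k=p_{k-1},\qquad q_k=\lambda_kq_{k-1}+(1-\lambda_k)B_k',$$

and for even $k$

$$\lambda_k=\frac{b_ka_{k-1}}{b_{k-1}a_k},\qquad q_k=q_{k-1},\qquad p_k=\lambda_kp_{k-1}+(1-\lambda_k)A_k'.$$

As $a$ is nonincreasing and $b$ is nondecreasing, $0<\lambda_k\le1$ in both cases. Hence $p_k$ and $q_k$ are probability measures carried by $[s]$, and they depend weak\* continuously on $z$. We claim that

$$\psi_k'=a_k(A_k'-p_k)+b_k(B_k'-q_k).\tag{9}$$

This is clear for $k=0$. If $k$ is odd and (9) holds for $k-1$, then differentiation of (8) gives

$$\psi_k'=a_k\Big(\frac{\psi_{k-1}'}{a_{k-1}}+A_k'-A_{k-1}'\Big)=a_k(A_k'-p_{k-1})+b_k\lambda_k(B_k'-q_{k-1}),$$

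which is (9). The even case is symmetric.

*Step 3: passage to the limit.* We have $\theta'(t)=e^{-t^+/\varepsilon}$. For odd $k$ this gives $a_k\ge a_{k-1}e^{-|d_k|/\varepsilon}$, while $b_k\ge b_{k-1}$. For even $k$ the roles of $a$ and $b$ are exchanged. Therefore $a_k,b_k\ge e^{-\tau_0/\varepsilon}$ for all $k$.

For odd $k$ it follows that

$$1-\lambda_k\le\frac{a_{k-1}-a_k}{a_{k-1}}+\frac{b_k-b_{k-1}}{b_k}\le\frac2\varepsilon\,e^{\tau_0/\varepsilon}|d_k|,$$

and by symmetry the final bound holds for even $k$ too. Consequently

$$\|p_k-p_{k-1}\|+\|q_k-q_{k-1}\|\le\frac4\varepsilon\,e^{\tau_0/\varepsilon}|d_k|.$$

By (7), $p_k$ and $q_k$ converge in total variation norm, uniformly on compact sets. Their limits $p$ and $q$ are therefore probability measures *carried by $[s]$*, and they depend weak\* continuously on $z$.

By (9), the derivatives $\psi_k'$ have norm at most $4$ and converge weak\* at each point to

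$$L=a(\psi)(A'-p)+b(\psi)(B'-q).$$

Dominated convergence gives $\psi(z+w)-\psi(z)=\int_0^1L(z+tw)(w)\,dt$. Since $L$ is bounded and weak\* continuous, $\psi$ is of class $\mathcal S$ and $\psi'=L$. Hence

$$2M'=(1-a(\psi))A'+(1-b(\psi))B'+a(\psi)\,p+b(\psi)\,q.\tag{10}$$

The four coefficients are nonnegative with sum $2$, so $M$ is a mean. Finally,

$$2M'(z)([s])\ge a(\psi)+b(\psi)=2-|\psi|/\varepsilon\ge1.\qquad∎$$

*Remark 3.1.* The recursion (8) is a smooth variant of the play operator of hysteresis theory [11]. The output $A_k+B_k-\psi_k$ follows the input $A_k+B_k$ with a bounded lag. In every position, the lag fully absorbs infinitesimal motion in at least one of the two directions. This is why one of the uncontrolled measures $A'$ and $B'$ is always absent from (10).

*Remark 3.2.* The constant $1/2$ is best possible. Suppose it could be replaced by $c>1/2$, and take $[s]\cap[s']=\emptyset$. The bounded function $M^{s,\varepsilon}-M^{s',\varepsilon}$ would then have derivative of norm at least $2c-1$ everywhere, contrary to Ekeland's principle.

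**Theorem 3.2.** *Let $X$ be separable, let $\Omega=\Delta^{\mathbb N}$, let $Q:X\to C(\Omega)$ be a bounded linear operator, and let $\eta>0$. There are a function $f:X\to\mathbb R$ of class $\mathcal S$ and probability measures $\mu_x$ on $\Omega$, for $x\in X$, such that*

(i) *$\|f'(x)-Q^*\mu_x\|\le\eta$ for all $x\in X$;*

(ii) *for any distinct $x_1,\dots,x_N\in X$ there are pairwise disjoint Borel sets $E_1,\dots,E_N\subseteq\Omega$ with $\mu_{x_i}(E_i)\ge1/2$.*

*Proof.* We first list countably many finite partitions of unity. Fix a nondecreasing $C^1$ function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix also a sequence in $X^*$ which separates the points of $X$, and let $Y$ be its rational linear span.

Given $x^*\in Y$ and rationals $u_1<v_1<\dots<u_{N-1}<v_{N-1}$, put $\sigma_0=1$, $\sigma_N=0$ and

$$\sigma_i(t)=\sigma\Big(\frac{t-u_i}{v_i-u_i}\Big)\quad(0<i<N),\qquad\chi_i=(\sigma_{i-1}-\sigma_i)\circ x^*\quad(1\le i\le N).$$

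The $\chi_i$ are nonnegative, are of class $\mathcal S$, and sum to $1$. Enumerate all these partitions as $(\chi_{j,i})_{i\le N_j}$, $j\ge1$.

For any distinct $x_1,\dots,x_N$, some $x^*\in Y$ takes distinct values at these points. Indeed, finitely many members of our sequence separate them, and the coefficients of a combination of those members need only avoid finitely many hyperplanes. After reordering the points, we can therefore find $j$ such that

$$\chi_{j,i}(x_i)=1\qquad(1\le i\le N).\tag{11}$$

Choose $s^1,s^2,\ldots\in\Delta$ with the sets $[s^i]$ pairwise disjoint. Put $\eta_j=2^{-j}\eta$, take $\varepsilon_j>0$ with $\varepsilon_j(1+\sum_i\operatorname{Lip}\chi_{j,i})\le\eta_j$, and define

$$M_j(x,v)=\sum_i\chi_{j,i}(x)\,M^{s^i,\varepsilon_j}(v),\qquad(x,v)\in X\times C(\Delta).$$

Each $M_j(x,\cdot)$ is a mean, and $|M_j(x,0)|\le\varepsilon_j$. Since $\sum_i\chi_{j,i}'=0$, we have

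$$D_1M_j(x,v)=\sum_i\big(M^{s^i,\varepsilon_j}(v)-H(v)\big)\chi_{j,i}'(x),$$

which has norm at most $\eta_j$. Thus $M_j$ is of class $\mathcal S$ and satisfies (4).

Let $G$ be given by Proposition 3.1 with $K=\Delta$, and put

$$f(x)=G(x,Qx),\qquad\mu_x=D_2G(x,Qx).$$

The chain rule gives (i). If $j$ satisfies (11), then $M_j(x_i,\cdot)=M^{s^i,\varepsilon_j}$. Theorem 3.1 and Proposition 3.1(ii) now give (ii), with $E_i=\{\omega:\omega_j\in[s^i]\}$. ∎

It remains to pass from (ii) to two $\ell_1$-families. The proof adapts the greedy argument used for majority colourings of digraphs in [12].

**Proposition 3.3.** *Let $(\mu_i)_{i\in I}$ be probability measures on a measurable space. Suppose that every finite subfamily admits pairwise disjoint measurable sets $E_i$ with $\mu_i(E_i)\ge1/2$. Then $I$ splits into two sets, on each of which $(\mu_i)$ is an $\ell_1$-family with constant $1/32$ for the total variation norm.*

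*Proof.* The colourings of $I$ which have the required property on a given finite subset form a closed subset of $\{1,2\}^I$. These closed sets decrease as the finite subset grows. By compactness it suffices to treat $I=\{1,\dots,N\}$ with $N\ge2$.

Put $\rho_{ii}=0$ and $\rho_{ij}=\mu_i(E_j)/\mu_i(E_i)$ for $j\ne i$. The row sums are at most $1$, so there is a stochastic matrix $(\pi_{ij})$ with zero diagonal and $\pi_{ij}\ge\rho_{ij}$. Let

$$U=\Big\{i:\sum_{j<i}\pi_{ij}\ge\tfrac12\Big\},\qquad W=I\setminus U.$$

Colour the elements of $U$ in increasing order, and then those of $W$ in decreasing order. Choose the colour of $i$ so that, of the total weight $\sum_j\pi_{ij}$ on the already coloured indices $j$, at least half falls on the opposite colour.

Consider the Markov chain with transition matrix $(\pi_{ij})$. If $i\in W$, then all $j>i$ were coloured before $i$, and they carry weight greater than $1/2$. So the chain started at $i$ changes colour in one step with probability at least $1/4$.

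If $i\in U$, let $w_U$ and $w_W$ be the weights of the indices $j<i$ lying in $U$ and in $W$, respectively. The chain started at $i$ meets the opposite colour within two steps with probability at least $w_U/2+w_W/4\ge1/8$.

Let $J$ be a colour class and $R=(\rho_{ij})_{i,j\in J}$. The row sums of $R$ are at most $1$, and we have just shown that those of $R^2$ are at most $7/8$. For every row vector $\gamma$, therefore,

$$\tfrac18\|\gamma\|_1\le\|\gamma(\mathrm{Id}+R)(\mathrm{Id}-R)\|_1\le2\|\gamma(\mathrm{Id}+R)\|_1.$$

Taking $\gamma_i=\alpha_i\mu_i(E_i)$, we conclude that

$$\Big\|\sum_{i\in J}\alpha_i\mu_i\Big\|\ge\sum_{j\in J}\Big|\sum_{i\in J}\alpha_i\mu_i(E_j)\Big|=\|\gamma(\mathrm{Id}+R)\|_1\ge\frac1{32}\sum_{i\in J}|\alpha_i|.\qquad∎$$

## 4. PROOF OF THE MAIN RESULTS

*Proof of Theorem 2.1.* Assume (i). By a theorem of Pełczyński [15], a separable Banach space containing $\ell_1$ has $C[0,1]$ as a quotient. The space $\Omega=\Delta^{\mathbb N}$ is homeomorphic to a closed subset of $[0,1]$, so there is a bounded linear surjection $Q:X\to C(\Omega)$. Rescale it so that $\|Q^*\mu\|\ge\|\mu\|$ for all signed measures $\mu$.

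Apply Theorem 3.2 with $\eta=1/64$, and then Proposition 3.3 to $(\mu_x)_{x\in X}$. For coefficients finitely supported in one of the two resulting sets,

$$\Big\|\sum_x\alpha_xf'(x)\Big\|\ge\Big\|\sum_x\alpha_x\mu_x\Big\|-\frac1{64}\sum_x|\alpha_x|\ge\frac1{64}\sum_x|\alpha_x|.$$

Thus $64f$ satisfies (ii).

For the converse we recall the standard argument. One of the sets $f'(X_1)$, $f'(X_2)$ is uncountable. It is bounded, hence separable and metrizable in the weak\* topology. It therefore contains a nonempty subset $Z$ without weak\* isolated points. By (ii) and Helly's theorem, any assignment of signs to finitely many elements of $Z$ is realized by evaluation at some $h\in X$ with $\|h\|\le2$.

We can now choose $h_1,h_2,\ldots$ of norm at most $2$ so that all the relatively open sets

$$\{z^*\in Z:\ \epsilon_iz^*(h_i)>1/2\text{ for }i\le n\},\qquad\epsilon\in\{-1,1\}^n,$$

are nonempty. To obtain $h_{n+1}$, pick two points in each of these $2^n$ disjoint sets and assign them opposite signs. It follows that

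$$\operatorname{Lip}(f)\,\Big\|\sum_i\alpha_ih_i\Big\|\ge\frac12\sum_i|\alpha_i|,$$

so $(h_n)$ spans a copy of $\ell_1$. ∎

*Proof of Corollary 2.1.* Take $f$ from Theorem 2.1. Of any three distinct points, two lie in the same set $X_i$, and their derivatives are at distance at least $2$. Hence an open ball of radius $1$ in $X^*$ contains $f'(x)$ for at most two points $x$. This gives the remaining assertions. ∎

*Proof of Theorem 2.2.* Take $f$ from Theorem 2.1 and put $g=\arctan f$. This is a bounded function of class $\mathcal S$, and

$$\partial_\beta g(y)\subseteq\partial g(y)=\{g'(y)\}\qquad(y\in X).$$

Suppose that $x_k\to_ux$ and that $g'(x_k)$ converges weakly. Then $f'(x_k)=(1+f(x_k)^2)g'(x_k)$ converges weakly as well. Since $x_k\ne x$ and $x_k\to x$, we may pass to a subsequence of distinct points lying in a single set $X_i$. But then $(f'(x_k))$ is equivalent to the unit vector basis of $\ell_1$, which is not weakly Cauchy. This is a contradiction. ∎

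*Proof of Proposition 2.1.* By Preiss's theorem [17], a locally Lipschitz real function on an Asplund space is Fréchet differentiable on a dense set. Let $x$ be a point of that set, let $\|u\|=1$, and put $\varphi(y)=f(y)-f'(x)(y)$. Choose $t_k\downarrow0$ and $\varepsilon_k\to0$, with $0<\varepsilon_k<1$, such that the oscillation of $\varphi$ on the closed ball with centre $x$ and radius $2t_k$ is less than $\varepsilon_k^2t_k$.

Ekeland's principle gives $y_k$ with $\|y_k-x-t_ku\|\le\varepsilon_kt_k$ which minimizes $\varphi+\varepsilon_k\|\cdot-y_k\|$ on this ball. The point $y_k$ is interior to the ball.

Fabian's sum rule [7] states that, arbitrarily near a local minimum of a sum of two locally Lipschitz functions on an Asplund space, the two functions have Fréchet subgradients (at possibly different points) whose sum is arbitrarily small. We thus obtain $z_k$ and $z_k^*\in\partial_F\varphi(z_k)$ with

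$$\|z_k-y_k\|\le\varepsilon_kt_k,\qquad\|z_k^*\|\le2\varepsilon_k.$$

After discarding finitely many terms, $z_k\to_ux$. Hence $f'(x)\in\partial_{Fu}f(x)$. ∎

*Proof of Corollary 2.2.* A space with separable dual is Asplund, so (i) implies (ii) by Proposition 2.1 and (2). Clearly (ii) implies (iii).

By a theorem of Lotz (see [6, p. 95]), the dual of a Banach lattice not containing $\ell_1$ has the Radon–Nikodým property. For a separable space this means that the dual is separable. So if (i) fails, then $X$ contains $\ell_1$, and (iii) fails by Theorem 2.2. ∎

*Proof of Proposition 2.2.* The unit vectors $e_\sigma$ of $JT$ are indexed by the nodes of the dyadic tree, whose branches we identify with $\Delta$. We use two facts.

First, the vectors indexed by an antichain are isometrically equivalent to the unit vector basis of $\ell_2$. Hence $\sum x^*(e_\sigma)^2\le\|x^*\|^2$, the sum being taken over any antichain.

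Second, Lindenstrauss and Stegall [13] proved that

$$(Sx^*)(\gamma)=\lim_nx^*(e_{\gamma|n})$$

defines a bounded linear surjection $S:JT^*\to\ell_2(\Delta)$ with separable kernel.

Put $p(t)=f'(x+tu)$. For $m\ge1$ let

$$\Gamma_m(t)=\{\gamma\in\Delta:\ |p(t)(e_{\gamma|n})|\ge2/m\text{ for all }n\ge m\}.$$

Each $\Gamma_m$ has closed graph, and $Sp(t)$ is supported in $\bigcup_m\Gamma_m(t)$. We claim that every open interval contains an open subinterval on which $\Gamma_m$ is a constant finite set.

Consider the antichains on which $|p(t)(e_\sigma)|>1/m$, as $t$ ranges over the given interval. Their sizes are bounded. Choose one of maximal size, say $\sigma_1,\dots,\sigma_N$, where possibly $N=0$. By continuity it satisfies the same inequalities throughout an open subinterval $J$.

Let $t\in J$. Every branch in $\Gamma_m(t)$ passes through some $\sigma_i$, since otherwise a sufficiently deep node of that branch would enlarge the antichain. No two such branches pass through the same $\sigma_i$, since $\sigma_i$ could then be replaced by two incomparable nodes.

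The set of $t\in J$ for which some branch of $\Gamma_m(t)$ passes through $\sigma_i$ is closed in $J$. Shrinking $J$, we may assume that each of these $N$ sets is either empty or all of $J$. In the second case the corresponding branch is a function $J\to\Delta$ with closed graph. It is continuous because $\Delta$ is compact, and constant because $\Delta$ is totally disconnected. This proves the claim.

Thus $\Gamma_m$ is finite and locally constant on a dense open set $O_m$. For $t$ in the residual set $O=\bigcap_mO_m$, the supports of $Sp(t)$ lie in a single countable set. By the second fact, $p(O)$ is norm separable.

For each member $V$ of a countable base of $p(O)$, only countably many points of $O\cap p^{-1}(V)$ are isolated from the right in that set. Remove all these points from $O$. For every remaining $t$ there are $t_k>t$ with $t_k\to t$ and $\|p(t_k)-p(t)\|\to0$. Therefore $p(t)\in\partial_uf(x+tu)$. ∎
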